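# Minimax rates for the incidence in mixture cure models with rough latency and censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the cure probability usually depend on a model for the latency or for the censoring. We study what can be achieved without either. The incidence is logistic in $d$ continuous covariates, follow-up is sufficient, and the covariate density is unknown but bounded above and below. The latency and censoring distributions are only assumed Hölder in the covariates, in total variation, with exponents $\alpha$ and $\beta$. For $\alpha,\beta\le1$ and every $d$, we determine the minimax exponent for the incidence parameter. It is given by an explicit recursion and has infinitely many phases. The first two give the parametric exponent and the exponent familiar from doubly robust functionals. In all later phases the latter is unattainable. The optimal exponent is reached by presmoothing, followed by matching of subjects at nested distances and projection onto the logistic class. For larger smoothness we give upper and lower bounds, which agree in an explicit region containing $\alpha,\beta\ge2$.

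## 1. Introduction

In many survival studies a part of the population never experiences the event. Mixture cure models describe such data by two components: the probability of being susceptible (incidence) and the event time of the susceptibles (latency). Their appeal is that they separate covariates that cure from covariates that only delay the event. Because censoring hides the cure status, the estimated incidence depends on what is assumed about the rest of the model.

The standard choice is a logistic incidence with a Cox latency, fitted by maximum likelihood [6, 11, 15]. Several methods avoid the latency model by smoothing over the covariates or by estimating the censoring distribution [2, 7, 10]. They give $\sqrt n$-asymptotics under conditions on a nonparametric first stage. To escape multivariate smoothing, Musta, Patilea and Van Keilegom [8] presmooth along an estimated index and project the result onto the logistic class. Their theory needs the event and censoring times to be independent given that index. It also needs a $\sqrt n$-consistent preliminary estimator, which they take from the logistic/Cox model. This leaves a basic question: how well can the incidence be estimated when neither a latency model nor an index structure is available?

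There is a natural guess. If the latency is $\alpha$-smooth and the censoring is $\beta$-smooth in $d$ covariates, the theory of doubly robust functionals [12, 13, 14] suggests the rate $n^{-r}$ with
$$
r=\min\Big\{\frac12,\ \frac{2(\alpha+\beta)}{d+2(\alpha+\beta)}\Big\}. \tag{1}
$$
For a constant conditional variance and $\alpha=\beta\le1$, close pairs of observations attain (1) without any smoothness of the covariate density [12]. Aronow and Lopatto [1] recently showed that the rate in that problem becomes slower than (1) when the smoothness exceeds one and $r<1/2$. Related results are in [3, 5].

We show that in the cure model the guess can fail already for $\alpha,\beta\le1$, and we find the correct exponent throughout that range. Put $a=\alpha\vee\beta$ and $b=\alpha\wedge\beta$. Then (1) is correct if and only if $d\le2(a+b)(a+2b)/a$. Beyond this point there are infinitely many further phases. They arise because the cure probability is a product of arbitrarily many ratios of observable probabilities, so that error terms of every order can matter. In the $m$th phase our estimator uses $m$ matching radii of different polynomial orders. The result is of practical relevance when one nuisance component is much rougher than the other: for $a<d/2$ the exponent tends to $a/d$ as $b\to0$, whereas (1) tends to $2a/(d+2a)$.

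Several tools come from earlier work. Our linear equation for the cure probability is a form of Efron's redistribution to the right [4]. Estimating products by independent factors is standard for higher-order influence functions and cross-fitting [9, 12], and close pairs are combined with a polynomial correction in [1, 3]. The lower bound follows the strategy of [1], which matches density-weighted moments on small windows through separable expansions. The new ingredients are the nested matching recursion, a multiplicative submodel with compound Poisson priors, and an interpolation lemma on trees showing that no other arrangement of subjects does better.

Sections 2 and 3 present the model and the estimator. Section 4 states the results, including the range of smoothness in which our bounds do not meet. The proofs are in the Appendix.

## 2. The mixture cure model with nonparametric latency

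Let $T\in(0,\infty]$ be the event time, with $T=\infty$ for cured subjects. Let $C\in(0,\infty)$ be the censoring time and $X\in[0,1]^d$ the covariate vector. We observe $n$ i.i.d. copies of $(X,O)$, where $O=(Y,\Delta)$, $Y=T\wedge C$ and $\Delta=1\{T\le C\}$. We assume that $T\perp C\mid X$ and that the cure probability is
$$
\pi(x)=1-\phi(\gamma^\top\tilde x),\qquad \phi(u)=\frac{e^u}{1+e^u},\qquad \tilde x=(1,x^\top)^\top .
$$
Given $X=x$, let $F_x$ be the law of $T$ conditional on $T<\infty$, and let $G_x$ be the law of $C$.

For a function $g$ with values in a Banach space, $\|g\|_s$ denotes its Hölder norm. This is the maximum of the sup norms of the partial derivatives of order less than $s$ and of the $(s-\lceil s\rceil+1)$-Hölder constants of those of the highest such order. Measures carry the total variation norm, so a probability measure has norm one.

Fix $\tau>0$, $L>1$, $c_0\in(0,1)$ and a closed ball $\Gamma\subset\mathbb R^{d+1}$ of positive radius centred at zero. The model $\mathcal P(\alpha,\beta)$ consists of the laws satisfying the following conditions.

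- **(A1)** $\gamma\in\Gamma$.
- **(A2)** $X$ has a density with values in $[1/L,L]$.
- **(A3)** $F_x((0,\tau])=1$ and $G_x((\tau,\infty))\ge c_0$ for all $x$.
- **(A4)** $\|x\mapsto F_x\|_\alpha\le L$ and $\|x\mapsto G_x\|_\beta\le L$.

Condition (A3) is the usual requirement of sufficient follow-up. No smoothness in time is assumed, and ties are allowed. The minimax risk is
$$
\mathcal R_n=\inf_{\hat\gamma}\ \sup_{\mathcal P(\alpha,\beta)}\mathbb E|\hat\gamma-\gamma| .
$$

Throughout, $a=\alpha\vee\beta$, $b=\alpha\wedge\beta$, $\bar a=a\wedge1$ and $\bar b=b\wedge1$. We let $J$ be the smallest integer $J\ge2$ with $a+Jb>d/2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that are uniform over the model, and $\tilde O(\cdot)$ also hides powers of $\log n$.

## 3. The estimation procedure

### 3.1. A linear equation for the cure probability

Let $c_1=\frac12c_0\min_{\gamma,x}\pi(x)$, so that $\mathbb P(Y>\tau\mid X)\ge2c_1$. To each outcome $o=(y,\delta)$ we attach a function $g_o$ and a kernel $M_o$ on a state space $\mathcal S$. We also choose a state $s_0$ and a link $\psi$.

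If $\alpha\ge\beta$, take $\mathcal S=[0,\tau]$, $s_0=0$, $\psi=\phi$ and
$$
g_o(t)=\delta1\{y>t\},\qquad (M_o\varphi)(t)=1\{y\le t\}\varphi(t)+(1-\delta)1\{t<y\le\tau\}\varphi(y).
$$

If $\beta>\alpha$, take $\mathcal S=[0,\tau]\cup\{*\}$, $s_0=*$ and $\psi(u)=c_1(1+e^u)$. With $\iota_o(t)=1\{y>t\}+(1-\delta)1\{y=t\}$, set
$$
\begin{aligned}
g_o(t)&=1\{y>\tau\}, &(M_o\varphi)(t)&=\{1-\iota_o(t)\}\varphi(t)+\delta1\{t<y\le\tau\}\varphi(y),\\
g_o(*)&=0, &(M_o\varphi)(*)&=1\{y\le\tau\}\varphi(*)+c_1\varphi(0).
\end{aligned}
$$

Functions on $\mathcal S$ carry the sup norm and kernels the operator norm. Expectations are taken pointwise. Write $g_x$ and $M_x$ for the means of $g_O$ and $M_O$ given $X=x$.

**Lemma 1.** *Assume (A1)–(A4). Then $\|M_{o_1}\cdots M_{o_k}\|\le k+1$ and $\|M_x\|\le1-c_1$. The solution of*
$$
(I-M_x)Q_x=g_x \tag{2}
$$
*satisfies $Q_x(s_0)=\psi(\gamma^\top\tilde x)$. As functions of $x$, $\|Q\|_a+\|M\|_b+\|(I-M)^{-1}\|_b\lesssim1$.*

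### 3.2. First step: presmoothing

Split the sample into a fixed number of folds of comparable size, each used for one purpose only. Partition $[0,1]^d$ into cubic cells of side $\ell$, where $n\ell^d\asymp\log^2n$. In each cell place disjoint *node boxes*, rescaled from a fixed reference arrangement. They are chosen so that interpolation by polynomials of degree less than $a$, at any one point from each box, is unique and has uniformly bounded Lagrange polynomials. Small cubes around a unisolvent set have this property.

In each cell we construct a polynomial $\hat q(x)$ whose values are functions on $\mathcal S$. Start from $\hat q=0$ and perform the following update $\lceil a/\bar b\rceil$ times.

1. With $k_n=\lceil c_1^{-1}\log n\rceil$, take the first $k_n$ subjects of a new fold in the cell and form $\hat V=\sum_{k=0}^{k_n}M_{O_1}\cdots M_{O_k}$.
2. From another new fold, take the first subject $(X_r',O_r')$ in each node box. Replace $\hat q$ by the polynomial whose value at each $X'_r$ is
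$$
\hat q(X'_r)+\hat V\{g_{O'_r}-(I-M_{O'_r})\hat q(X'_r)\}.
$$

The same construction with $I$ in place of $g_{O'_r}$ gives a kernel-valued polynomial $\hat W(x)$. These polynomials estimate $Q_x$ and $(I-M_x)^{-1}$. Using separate folds, we compute copies $\hat q_i,\hat W_i$ for $i=0,\dots,2J$.

### 3.3. Second step: nested matching and projection

Fix $e_1\ge\dots\ge e_{2J}\ge0$ and reserve $2J+1$ further folds for matching. In each cell, let $(x_0,O_0)$ be the first subject of matching fold $0$. For $i\ge1$, let $(x_i,O_i)$ be the first subject of matching fold $i$ in the cell with
$$
|x_i-x_0|\le\ell n^{-e_i/d}. \tag{3}
$$
Discard the cell if any subject required in either step is missing. Otherwise put
$$
\hat E_i=I-\hat W_i(x_i)(I-M_{O_i}),\qquad \hat R_i=\hat W_i(x_i)\{g_{O_i}-(I-M_{O_i})\hat q_i(x_i)\}.
$$

A *word* is a sequence $w=w_1\cdots w_j$ of distinct indices from $\{0,\dots,2J\}$, and $\hat E_w=\hat E_{w_1}\cdots\hat E_{w_j}$. For $2\le j\le J$ we define $\hat Z_w$ by downward recursion on $j$, starting from $\hat Z_w=0$ for $j=J$. For $j<J$ and $i\notin w$, write $\hat Z_{w|i}=\hat E_w\hat R_i+\hat Z_{wi}$.

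- **(a)** If $w$ omits an index smaller than $j$, let $i$ be the smallest omitted index and put $\hat Z_w=\hat Z_{w|i}$.
- **(b)** Otherwise $w$ is a permutation of $0,\dots,j-1$. For $S\subset\{1,\dots,j\}$, obtain $w^S$ by replacing $w_r$ with $j+r$ for each $r\in S$. Put
$$
\hat Z_w=\sum_S(-1)^{|S|}\hat Z_{w^S|j}-\sum_{S\ne\emptyset}(-1)^{|S|}\hat Z_{w^S}.
$$
The words in the last sum fall under (a).

The pseudo-response of the cell is $U=\hat Z(s_0)$, where
$$
2\hat Z=\hat q_0(x_0)+\hat q_1(x_1)+\hat R_0+\hat R_1+\hat E_0\hat R_1+\hat E_1\hat R_0+\hat Z_{01}+\hat Z_{10}.
$$
Finally, $\hat\gamma_n$ minimizes $|S_n(\gamma')|$ over $\gamma'\in\Gamma$, where
$$
S_n(\gamma')=\frac1N\sum\tilde x_0\Big\{U-\frac{\psi(\gamma'^\top\tilde x_0)+\psi(\gamma'^\top\tilde x_1)}2\Big\}
$$
and the sum runs over the $N$ retained cells. If $N=0$, set $\hat\gamma_n=0$.

### 3.4. Rationale behind the construction

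Correcting the presmoother by the residual of subject $0$ leaves a bias of order $\ell^{a+b}$, the product of two errors. Since no subject can appear twice in an unbiased product, each further correction must borrow a new subject. The $j$th correction therefore leaves an error of order $\ell^{a+jb}$, which shrinks if the borrowed subjects are unusually close to $x_0$.

Under rule (b), subject $j$ reduces the smoother factor of this error, and subjects $j+1,\dots,2j$ reduce its $j$ rougher factors. Closeness has a price: only about $n^{1-\sum e_i}$ cells satisfy (3). The rate results from balancing these effects.

## 4. Asymptotic results

Let $\mathcal E$ be the set of finitely supported sequences $e_1\ge e_2\ge\dots\ge0$ with $|e|=\sum e_i\le1$. Define
$$
\Phi_1(e)=a+b+(a+b)e_1,\qquad \Phi_j(e)=a+jb+ae_j+b\sum_{i=j+1}^{2j}e_i\quad(j\ge2),
$$
and
$$
\rho=\max_{e\in\mathcal E}\ \min\Big\{\frac{1-|e|}2,\ \min_{j\ge1}\frac{\Phi_j(e)}d\Big\}. \tag{4}
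$$
Since $\Phi_j>d/2$ for $j\ge J$, the maximum is attained by a sequence supported on $\{1,\dots,2J\}$.

To solve (4), put $\lambda_1=1/(a+b)$ and
$$
\lambda_i=\frac1a\Big(1-b\sum_{j:\ 2\le j<i\le2j}\lambda_j\Big)\quad(i\ge2),\qquad
r_m=\frac{1+\sum_{j=1}^m(a+jb)\lambda_j}{2+d\sum_{j=1}^m\lambda_j}\quad(m\ge0).
$$

**Theorem 2.** *For all $\alpha,\beta>0$ we have $\rho=r_m$, where $m$ is the smallest nonnegative integer with $dr_m\le a+(m+1)b$. Moreover, $r_k>\rho$ for $k<m$, and (4) has a maximizer with $e_1>\dots>e_m>0=e_{m+1}$.*

*If $\alpha,\beta\le1$, then in the model (A1)–(A4), for every $d\ge1$,*
$$
\mathcal R_n=n^{-\rho+o(1)} .
$$

We call $m$ the *phase*. The first exponents are
$$
r_0=\frac12,\qquad r_1=\frac{2(a+b)}{d+2(a+b)},\qquad r_2=\frac{(a+b)(3a+2b)}{(2a+b)d+2a(a+b)} .
$$
When $\alpha=\beta$, only these three occur. Unequal smoothness produces all the others.

**Corollary 3.** *The exponent $\rho$ is strictly smaller than (1) if and only if $d>2(a+b)(a+2b)/a$. For fixed $a<d/2$, as $b\to0$,*
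$$
m\sim\sqrt{\frac{2a(1-2a/d)}{b}},\qquad \rho-\frac ad\sim\frac{\sqrt{2ab(1-2a/d)}}{d},
$$
*and every sufficiently large phase occurs for some $b$.*

Table 1 gives an example.

**Table 1.** Exponents for $d=5$ and $a=1$.

| $b$ | $1/2$ | $1/4$ | $1/10$ | $1/20$ | $\to0$ |
|---|---|---|---|---|---|
| Phase $m$ | 1 | 2 | 3 | 5 | $\to\infty$ |
| Minimax exponent $\rho$ | 0.375 | 0.318 | 0.272 | 0.251 | 0.200 |
| Exponent (1) | 0.375 | 0.333 | 0.306 | 0.296 | 0.286 |

The rate in Theorem 2 follows from two bounds that hold for every smoothness. Define $\underline\Phi_j$ and $\underline\rho$ like $\Phi_j$ and $\rho$, but with $\bar a,\bar b$ replacing $a,b$ in the coefficients of the $e_i$. The constant terms $a+jb$ are unchanged. Put also
$$
\rho_Q=\min\Big\{\frac12,\ \frac{a+b+\bar a+\bar b}{d+2\bar a+2\bar b}\Big\},\qquad\rho^+=\min(\rho,\rho_Q).
$$
For $a=b$, $\rho_Q$ is the exponent of [1]. In general it is the limit of the exponent of [5] as the treatment effect becomes infinitely smooth.

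**Theorem 4.** *Let $\alpha,\beta>0$ and let $e$ attain $\underline\rho$. Then $\sup_{\mathcal P(\alpha,\beta)}\mathbb E|\hat\gamma_n-\gamma|=\tilde O(n^{-\underline\rho})$.*

**Theorem 5.** *Let $\alpha,\beta>0$, $\epsilon\in(0,1)$ and $\theta=n^{-\rho^+-\epsilon}$, and let $\gamma^\circ\in\mathbb R^{d+1}$ be a unit vector. Within $\mathcal P(\alpha,\beta)$, every test of $\gamma=0$ against $\gamma=\theta\gamma^\circ$ has worst-case error probabilities summing to at least $1-o(1)$. Consequently each coordinate of $\gamma$ has minimax risk at least $\theta/5$ for large $n$.*

**Corollary 6.** *If $d\rho_Q\le a+2b$, then $\mathcal R_n=n^{-\rho_Q+o(1)}$. This condition holds whenever $\alpha+\beta\ge d/2$ or $\alpha,\beta\ge2$.*

Together, Theorem 2 and Corollary 6 cover every smoothness when $d\le2$. When $a>1$ and $d\rho_Q>a+2b$, we only know that the exponent lies in $[\underline\rho,\rho^+]$.

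Three further limitations should be noted. The results identify exponents and leave subpolynomial factors open. The least favourable covariate densities are close to uniform but oscillate, so Theorem 5 says nothing about a known or smooth density. Finally, the estimator uses $\alpha$, $\beta$ and the constants of the model. It is designed to attain the exponent, and we make no claim about its behaviour in small samples.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

In both cases $M_o1(t)\le1\{y\le\tau\}$ for $t\in[0,\tau]$. The state $*$ cannot be reached from $[0,\tau]$. It keeps mass $1\{y\le\tau\}$ and sends mass $c_1$ to $0$. This gives the two norm bounds, so (2) has a unique solution. All probabilities below are conditional on $X=x$.

If $\alpha\ge\beta$, let $Q_x(t)=\mathbb P(T<\infty\mid T>t)$. Independence of $T$ and $C$ gives
$$
\mathbb P(Y>t,T<\infty)=\mathbb P(Y>t)Q_x(t),\qquad \mathbb P(T<\infty\mid O)=\Delta+(1-\Delta)1\{Y\le\tau\}Q_x(Y).
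$$
Multiplying the second identity by $1\{Y>t\}$ and taking expectations gives (2).

If $\beta>\alpha$, let $Q_x(t)=\mathbb P(C>\tau\mid C\ge t)$ and $Q_x(*)=c_1/\pi(x)$. Since $\iota_O(t)=1\{T>t,C\ge t\}$,
$$
\mathbb E[\iota_O(t)1\{C>\tau\}]=\mathbb E[\iota_O(t)]Q_x(t),\qquad \mathbb P(C>\tau\mid O)=1\{Y>\tau\}+\Delta Q_x(Y).
$$
This gives (2) on $[0,\tau]$. At $*$, equation (2) reduces to the true identity $\mathbb P(Y>\tau)=\pi(x)Q_x(0)$.

In each case $Q_x$ is a ratio with denominator bounded away from zero, and it involves only $\pi$ and the $a$-smooth distribution. The kernel $M_x$ is a bounded linear image of the joint law of $(T,C)$, which is $b$-smooth. Products and uniformly bounded inverses preserve Hölder bounds, which proves the last assertion. ∎

### A.2. Proof of Theorem 4

We condition on the covariates in the matching folds. For the folds used in $\hat V$ we condition on the cell of each subject, and for the interpolation folds on the node box. Given this information, the selected subjects are independent, and so are the pseudo-responses of different cells. Removing a hat denotes the conditional mean.

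*Step 1: the presmoothers.* Let $\bar M$ be the mean of $M_O$ given that $X$ lies in the cell. Then $V=\sum_{k\le k_n}\bar M^k$, and for $x$ in the cell
$$
\|I-V(I-M_x)\|=\|\bar M^{k_n+1}+V(M_x-\bar M)\|\lesssim\ell^{\bar b}.
$$
Given the new nodes, the mean of the updated $\hat q$ interpolates the function
$$
x\mapsto Q_x+\{I-V(I-M_x)\}\{q(x)-Q_x\}.
$$
An update therefore turns a uniform error $\varepsilon$ into $O(\ell^a+\ell^{\bar b}\varepsilon)$, and the final error is $O(\ell^a)$. In the same way, $\|W(x)-(I-M_x)^{-1}\|\lesssim\ell^b$.

Put $D_x=Q_x-q(x)$ and $E_x=\{(I-M_x)^{-1}-W(x)\}(I-M_x)$. For $x,x'$ in the cell,
$$
\begin{aligned}
\|D_x\|&\lesssim\ell^a,&\quad\|D_x-D_{x'}\|&\lesssim\ell^a(|x-x'|/\ell)^{\bar a},\\
\|E_x\|&\lesssim\ell^b,&\quad\|E_x-E_{x'}\|&\lesssim\ell^b(|x-x'|/\ell)^{\bar b}.
\end{aligned}\tag{5}
$$
Indeed, $D$ is the sum of a Taylor remainder of $Q$, which obeys these bounds, and a polynomial of size $O(\ell^a)$, whose Lipschitz constant on the cell is $O(\ell^{a-1})$. The same argument applies to the first factor of $E$, and multiplication by $I-M_x$ preserves the bounds.

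*Step 2: the bias.* Write $D_i,E_i$ for the values at $x_i$. The mean of $\hat E_i$ is $E_i$, and by (2) the mean of $\hat R_i$ is $R_i=(I-E_i)D_i$. No monomial in $\hat Z$ contains an index twice. Its mean is therefore obtained by removing all hats.

We show by downward induction on the length $j$ of $w$ that
$$
Z_w=E_wD_0+\tilde O(n^{-\underline\rho}). \tag{6}
$$
For $j=J$ this holds because $\|E_wD_0\|\lesssim\ell^{a+Jb}$ and $a+Jb>d/2$. For $j<J$, the induction hypothesis for $wi$ gives
$$
Z_{w|i}=E_wD_0+E_w(I-E_i)(D_i-D_0)+\tilde O(n^{-\underline\rho}). \tag{7}
$$

In case (a), $i\le j-1$. By (3) and (5), the middle term of (7) is $\tilde O(n^{-(a+jb+\bar ae_{j-1})/d})$. Since $\bar b|e|\le b$,
$$
a+jb+\bar ae_{j-1}\ge\underline\Phi_{j-1}(e)\ge d\underline\rho ,
$$
which proves (6) in this case.

In case (b), put
$$
P_w=\sum_S(-1)^{|S|}E_{w^S}=(E_{w_1}-E_{j+1})\cdots(E_{w_j}-E_{2j}).
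$$
Applying (7) to the first sum defining $Z_w$, and case (a) to the second, gives
$$
Z_w=E_wD_0+P_w(I-E_j)(D_j-D_0)+\tilde O(n^{-\underline\rho}).
$$
As $|x_{w_r}-x_{j+r}|\le2\ell n^{-e_{j+r}/d}$, the middle term is $\tilde O(n^{-\underline\Phi_j(e)/d})$. This proves (6).

Expanding $R_0$ and $R_1$ and using (6), we obtain
$$
2Z-Q_{x_0}-Q_{x_1}=-(E_0-E_1)(D_0-D_1)+E_0E_1(D_0-D_1)+\tilde O(n^{-\underline\rho}).
$$
Both explicit terms are $\tilde O(n^{-\underline\Phi_1(e)/d})$. By Lemma 1, each summand of $S_n(\gamma)$ thus has conditional mean $\tilde O(n^{-\underline\rho})$. Also $|U|=\tilde O(1)$, because $\|\hat V\|\le(k_n+1)^2$. Hence the conditional mean of $|S_n(\gamma)|$ is $\tilde O(n^{-\underline\rho}+N^{-1/2})$.

*Step 3: the retained cells.* By Chernoff's bound, with probability $1-O(1/n)$ every cell contains subject $0$ and all subjects needed for presmoothing. Given the earlier folds, a cell finds subject $i$ with probability of order $p_i=\min(1,n^{-e_i}\log^2n)$. These events concern the occupancy of disjoint sets, so they are pairwise negatively correlated.

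Apply Chebyshev's inequality successively for $i=1,\dots,2J$. In any fixed subcube of $[0,1]^d$, the number of retained cells is then of order
$$
N_*=\ell^{-d}\prod_ip_i\gtrsim n^{1-|e|}/\log^2n\ge n^{2\underline\rho}/\log^2n,
$$
except with probability $O(1/N_*)$. We use this for the unit cube and for $d+1$ small cubes around affinely independent points. On the resulting event, $N\asymp N_*$ and the smallest eigenvalue of $N^{-1}\sum\tilde x_0\tilde x_0^\top$ is bounded below. Since
$$
-\nabla S_n(\gamma')=N^{-1}\sum\psi'(\gamma'^\top\tilde x_0)\tilde x_0\tilde x_0^\top+O(\ell),
$$
it follows that $|\hat\gamma_n-\gamma|\lesssim|S_n(\hat\gamma_n)-S_n(\gamma)|\le2|S_n(\gamma)|$. Step 2 and the boundedness of $\Gamma$ complete the proof. ∎

### A.3. Proof of Theorem 5

*Step 1: a multiplicative submodel.* Split $(0,\tau]$ into consecutive intervals $I_1,\dots,I_{2J-1}$, and let $I_{2J}=(\tau,\tau+1]$. Functions $\mu_1>\dots>\mu_{2J}>\mu_{2J+1}=0$ on $[0,1]^d$ define a law as follows.

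The density of $X$ is proportional to $\mu_1$. Finite values of $T$ fall in the odd intervals and $C$ falls in the even ones, uniformly within each interval. Having reached $I_c$, the variable attached to that interval passes it with probability $\mu_{c+1}/\mu_c$. Then
$$
\mathbb P(Y\in I_c\mid X)=\frac{\mu_c-\mu_{c+1}}{\mu_1},\qquad\pi=\prod_{l=1}^J\frac{\mu_{2l}}{\mu_{2l-1}} .
$$
The index $c$ determines $\Delta$, and $Y$ is uniform on $I_c$. Thus $(X,c)$ is sufficient.

Pair the indices $1,\dots,2J$ into $J$ *arms*. If $\alpha\ge\beta$, arm $l$ is $\{2l-1,2l\}$. If $\beta>\alpha$, arm $l$ is $\{2l,2l+1\}$ for $l<J$, and arm $J$ is $\{2J,1\}$. Let $l(c)$ be the arm of $c$ and $\sigma(c)=1\{c\text{ is even}\}$.

Choose constants $1=\mu^0_1>\dots>\mu_{2J}^0>0$ for which $\pi=1/2$ and $\mathbb P(C>\tau)>c_0$, and put
$$
\mu_c=\mu_c^0\exp\{H+B_{l(c)}+\sigma(c)A_{l(c)}\}. \tag{8}
$$
Each arm has one odd and one even index, so $\log(2\pi(x))=\sum_lA_l(x)$. The $a$-smooth distribution depends only on ratios within arms, hence only on $A$. The other depends on $A$ and $B$, and neither depends on $H$. The law therefore belongs to $\mathcal P(\alpha,\beta)$ provided that $\|H\|_\infty$, $\|A_l\|_a$ and $\|B_l\|_b$ are small and $\sum_lA_l$ has the logistic form. For $\gamma=0$ this sum must vanish. For $\gamma=\theta\gamma^\circ$ it must equal $\theta u$, where
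$$
u(x)=\theta^{-1}\log\big[2\{1-\phi(\theta\gamma^{\circ\top}\tilde x)\}\big].
$$
The function $u$ and each of its derivatives are bounded near $[0,1]^d$, uniformly in $n$.

Consider a Poisson process of points $(x,c)$ with intensity $2n\{\mu_c(x)-\mu_{c+1}(x)\}$. With probability tending to one uniformly, it has at least $n$ points, and $n$ of them chosen at random form an i.i.d. sample. It is thus enough to find priors on the two hypotheses whose Poisson mixtures are at total variation distance $o(1)$.

*Step 2: local moment matching.* Put $\bar h=n^{-(1+\epsilon)/d}$, $\eta=1/\log^2n$ and $K=\lceil2/\epsilon\rceil$. Cover $[0,1]^d$ by $O(\bar h^{-d})$ cubes $\mathcal U$ of diameter $\bar h$, called *windows*, forming a bounded number of families of disjoint cubes. Use a smooth partition of unity to write $u=\sum_{\mathcal U}u_{\mathcal U}$ on $[0,1]^d$. Choose cutoffs $\vartheta_{\mathcal U}$ supported in $\mathcal U$ and equal to one on the support of $u_{\mathcal U}$. With a regular overlapping grid, the $k$th derivatives of $u_{\mathcal U}$ and $\vartheta_{\mathcal U}$ are $O(\bar h^{-k})$.

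A *mark* is a triple $\omega=(H,A,B)$ that vanishes outside $\mathcal U$ and satisfies
$$
\sum_lA_l=0,\qquad\|H\|_\infty,\ \|A_l\|_a,\ \|B_l\|_b\le\eta .
$$
For a configuration $z=((x_i,c_i))_{i\le k}$ in $\mathcal U$, write $l_i=l(c_i)$ and $\sigma_i=\sigma(c_i)$, and define
$$
\chi_\omega(z)=\exp\sum_i\{H(x_i)+B_{l_i}(x_i)+\sigma_iA_{l_i}(x_i)\},\qquad \Xi(z)=\frac1J\sum_i\sigma_iu_{\mathcal U}(x_i).
$$
The next result, proved in Section A.4, says that marks can imitate a change of $\gamma$ on all but rare configurations.

**Proposition 7.** *For large $n$, each window admits a countably supported signed measure $\nu$ on marks, with $\|\nu\|\le1$, and functions $w_k:\mathcal U^k\to[0,1]$ such that*
$$
\int\chi_\omega(z)\,d\nu(\omega)=\theta\,w_k(x_1,\dots,x_k)\,\Xi(z)\qquad(0\le k\le K), \tag{9}
$$
$$
n^k\int_{\mathcal U^k}(1-w_k)=\tilde O(\bar h^dn^{2\rho^+})\qquad(1\le k\le K). \tag{10}
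$$

*Step 3: the priors.* By (9) with $k=0$, the positive and negative parts $\nu_\pm$ have equal mass, at most $1/2$. We draw fields independently for different windows and add them in (8).

- Under prior 0, a window contributes the sum of the marks of a Poisson process with intensity $\nu_+$, conditioned to have at most $\log n$ points.
- Under prior 1, we use $\nu_-$ instead and add $\theta u_{\mathcal U}/J$ to each $A_l$.

By bounded overlap, the total fields have norms $O(\eta\log n+\theta)=o(1)$. The priors are therefore supported on the two hypotheses.

For $k\le K$, the exponential formula for Poisson processes shows that the mean of $\chi(z)$, evaluated at the contribution of one window, is
$$
\exp\int(\chi_\omega-1)\,d\nu_++O(n^{-2})\quad\text{or}\quad\exp\Big\{\theta\Xi+\int(\chi_\omega-1)\,d\nu_-\Big\}+O(n^{-2})
$$
under prior 0 or prior 1, respectively. The error comes from the conditioning and is in fact $O(1/\lfloor\log n\rfloor!)$. By (9), the two means differ by
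$$
O\{\theta(1-w_k)+n^{-2}\}. \tag{11}
$$

*Step 4: comparison of the mixtures.* We change from prior 0 to prior 1 one family of windows at a time. By the triangle inequality and convexity, it suffices to treat one family with the fields of all other families held fixed. The processes in its windows are then independent, and the law outside them does not change.

Fix a window. Let $\lambda$ be $c_2n$ times the product of Lebesgue measure on $\mathcal U\cap[0,1]^d$ and counting measure. For a small constant $c_2$, the intensity has a $\lambda$-density $p$ with $1\le p\lesssim1$. The total mass of $\lambda$ is $\Lambda=O(n^{-\epsilon})$. Let $\delta_k$ be the difference between the values of $\mathbb E\,p^{\otimes k}$ under the two priors.

Relative to a Poisson process with intensity $\lambda$, the likelihood is $\mathcal L_p=e^{-\int(p-1)d\lambda}\prod_ip(z_i)$. It is bounded below by a positive constant. Hence the squared Hellinger distance between the mixtures is at most a constant times their squared $L^2$ distance. Since $\langle\mathcal L_p,\mathcal L_{p'}\rangle=\exp\int(p-1)(p'-1)\,d\lambda$, the latter equals
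$$
\sum_{r\ge0}\frac{\|(\mathbb E_0-\mathbb E_1)(p-1)^{\otimes r}\|^2}{r!}
\le\sum_{r\ge0}\frac{2^r}{r!}\sum_{k\le r}\binom rk\Lambda^{r-k}\|\delta_k\|^2
=e^{2\Lambda}\sum_{k\ge1}\frac{2^k}{k!}\|\delta_k\|^2 .
$$
Here the norms are taken in $L^2$ of powers of $\lambda$, and the inequality is Cauchy–Schwarz.

Each factor $p$ is a multiple of $\mu_c-\mu_{c+1}$. By (8), $|\delta_k|$ is therefore bounded by (11) for $k\le K$. For every $k$ it is at most a constant to the power $k$. By (10), the squared Hellinger distance for the window is
$$
\tilde O(\theta^2\bar h^dn^{2\rho^+})+O(n^{-4}+n^{-\epsilon(K+1)}).
$$
Summing over $O(\bar h^{-d})=O(n^{1+\epsilon})$ windows gives $o(1)$. This proves the testing bound. Thresholding an estimator of a coordinate at $\theta/2$ gives the risk bound. ∎

### A.4. Proof of Proposition 7

Say that a function of configurations with at most $K$ points has *cost* at most $t$ if it equals $\int\chi_\omega\,d\nu$ for a countably supported $\nu$ with $\|\nu\|\le t$. Cost is subadditive. The first lemma provides building blocks.

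**Lemma 8.** *Let $1\le k\le K$ and $q<J$. Let $v_1,\dots,v_k$ be measurable functions bounded by one, and let $\varphi_0,\dots,\varphi_q$ be supported in $\mathcal U$. Let $p_1,\dots,p_q$ be arms, and let $\xi\in[-1,1]^J$ have sum zero. Then the function*
$$
1\{z\text{ has }k\text{ points}\}\Big(\sum_{\varsigma}\prod_{i=1}^kv_i(x_{\varsigma(i)})\Big)\Big(\sum_i\sigma_i\xi_{l_i}\varphi_0(x_i)\Big)\Big(\sum_{i_1,\dots,i_q\ \mathrm{distinct}}\ \prod_{r=1}^q1\{l_{i_r}=p_r\}\varphi_r(x_{i_r})\Big),
$$
*where $\varsigma$ runs over permutations, has cost $\tilde O\big(\|\varphi_0\|_a\prod_{r\ge1}\|\varphi_r\|_b\big)$.*

*Proof.* By linearity we may assume that these norms equal one and that $\xi\in\{-1,0,1\}^J$. On $\mathcal U$ put
$$
e^H=s_*(1+t_0\varphi_0)\Big(1+\sum_{r=1}^ks_rv_r\Big),\qquad e^{A_l}=(1+t_0\varphi_0)^{\xi_l},\qquad e^{B_l}=1+\sum_{r\ge1:\,p_r=l}t_r\varphi_r .
$$
This is a mark when $|s_*-1|$, $|s_r|$ and $|t_r|$ are at most a small multiple of $\eta$. For a configuration with $k'\le K$ points, $\chi_\omega$ equals
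$$
s_*^{k'}\prod_{i=1}^{k'}\Big(1+\sum_rs_rv_r(x_i)\Big)\big(1+t_0\varphi_0(x_i)\big)^{1+\sigma_i\xi_{l_i}}\Big(1+\sum_{r\ge1}t_r1\{l_i=p_r\}\varphi_r(x_i)\Big).
$$
This is a polynomial of degree at most $2K$ in each parameter. By Lagrange interpolation on a grid with spacing of order $\eta$, each coefficient is a fixed combination of values of the polynomial, with total weight $\tilde O(1)$. Take the coefficient of $s_*^ks_1\cdots s_kt_0t_1\cdots t_q$ and subtract the same coefficient for $\xi=0$. The result is the stated function. ∎

The second lemma is the source of the functions $\Phi_j$. Consider a tree on $\{1,\dots,k\}$ with edges numbered $1,\dots,k-1$. A *side function of rank $r$* is the indicator of one of the two components left by removing edge $r$. The constant $1$ is a side function of infinite rank.

**Lemma 9.** *For each $j\ge1$ there are numbers $\kappa(i,S)$, indexed by vertices $i$ and sets of vertices $S$, such that*
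$$
\kappa(i,\emptyset)=1,\qquad\kappa(i,S)=\kappa(i,S\cup\{i\}),\qquad\kappa(i,S)=0\ \text{ if }|S|>j, \tag{12}
$$
*and with the following property. For $1\le q\le j$ and distinct $i_1,\dots,i_q$, the function $\kappa(i_0,\{i_1,\dots,i_q\})$ is the symmetrization in $i_1,\dots,i_q$ of a linear combination of products $f_0(i_0)\cdots f_q(i_q)$ of side functions of rank at least $j$. If $q=j\ge2$, the finite ranks within each product are distinct.*

*Proof.* Contract the edges numbered below $j$, and call the resulting classes of vertices *groups*. Each group has at most $j$ elements. Root the contracted tree at a largest group $\mathcal G_*$. For each group $\mathcal G$, let $f_{\mathcal G}$ be the indicator of $\mathcal G$ together with its descendants.

These are side functions of distinct ranks at least $j$, with $f_{\mathcal G_*}=1$. They form a basis of the functions that are constant on groups. Except when $q=j\ge2$, it is therefore enough that $\kappa$ depend only on the groups of its arguments.

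Let $\kappa_0(i,S)$ be the indicator that $S$ is contained in the group of $i$. It satisfies (12) and depends only on groups. This settles the case $j=1$. It also settles the case $|\mathcal G_*|<j$, in which $\kappa_0$ vanishes for $|S|=j$.

Suppose now that $|\mathcal G_*|=j\ge2$. All other groups are then singletons. Call a $(j+1)$-tuple of groups *admissible* if no group other than $\mathcal G_*$ is repeated. Consider the matrix with entries $\prod_{r=0}^jf_{\mathcal G_r}(\mathcal G'_r)$, indexed by pairs of admissible tuples. It is triangular with unit diagonal for the coordinatewise descendant order, hence invertible. Some combination $\tilde\kappa$ of the products indexed by admissible tuples therefore equals one at $(\mathcal G_*,\dots,\mathcal G_*)$ and zero at all other admissible tuples.

For $|S|=j$, let $\kappa(i,S)$ be the symmetrization of $\tilde\kappa$. Unless $i\in S\setminus\mathcal G_*$, the tuple of groups is admissible and this value equals $\kappa_0(i,S)$. For $|S|=j-1$ and $i\notin S\cup\mathcal G_*$, put $\kappa(i,S)=\kappa(i,S\cup\{i\})$. Elsewhere put $\kappa=\kappa_0$.

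The changes affect $S$ and $S\cup\{i\}$ equally, and they never affect $S=\emptyset$ because $j\ge2$. So (12) still holds, and $\kappa$ still depends only on groups. ∎

Only finitely many trees have $k\le K$, so the coefficients in Lemma 9 are bounded. We now prove the proposition. Fix $1\le k\le K$ and write $\mathbf x=(x_1,\dots,x_k)$.

*Step 1: patterns of distances.* Let $\zeta$ be a smooth radial nonincreasing function, equal to one for $|x|\le1/2$ and zero for $|x|\ge1$. Use the scales $h=\bar h,\bar h/2,\dots,h_*$, where $h_*$ is the first one below $n^{-3/d}$. Put
$$
\zeta_h(x)=\zeta\Big(\frac{x}{4h}\Big)-\zeta\Big(\frac{x}{2h}\Big)\quad(h>h_*),\qquad\zeta_{h_*}(x)=\zeta\Big(\frac{x}{4h_*}\Big).
$$
A *pattern* $P$ assigns a scale $h_{ii'}$ to each pair of points and has weight $w_P(\mathbf x)=\prod_{i<i'}\zeta_{h_{ii'}}(x_i-x_{i'})$. There are $\tilde O(1)$ patterns. Their weights are nonnegative and sum to one on $\mathcal U^k$.

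Take a minimum spanning tree for the lengths $h_{ii'}$, and number its edges so that their lengths satisfy $h_1\le\dots\le h_{k-1}$. Define $e_r$ by $h_r=n^{-(1+e_r)/d}$. For $r\ge k$, including $r=\infty$, put $e_r=0$ and $h_r=\bar h$. Call $P$ *good* if $|e|<1-2\rho^+$.

Let $w_k$ be the sum of the good weights, averaged over permutations of $\mathbf x$. For any other pattern, integration along the tree gives
$$
n^k\int w_P\lesssim n^k\bar h^d\prod_{r<k}h_r^d=\bar h^dn^{1-|e|}\le\bar h^dn^{2\rho^+}.
$$
This proves (10).

Fix a good pattern. It does not use the scale $h_*$, so $h_{ii'}\le|x_i-x_{i'}|\le4h_{ii'}$ wherever $w_P\ne0$.

*Step 2: separable expansions.* For a function $\Psi(\mathbf x,y)$, let $[\Psi]_s$ be the infimum of $\sum_t\|\varphi_t\|_s$ over all countable expansions
$$
\Psi(\mathbf x,y)=\sum_t\varphi_t(y)\prod_iv_{ti}(x_i),
$$
with $|v_{ti}|\le1$ and $\varphi_t$ supported in $\mathcal U$.

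Let $\zeta'$ be any fixed smooth function of compact support and let $h\le\bar h$. For $|x|\le\bar h$, the function $\zeta'(x/h)$ equals the Fourier series of its $1$-periodization. Its coefficients $c_\xi$ satisfy $\sum_{\xi\in\mathbb Z^d}|c_\xi|(1+h|\xi|)^s\lesssim1$. Exponentials of differences factorize, and can be split into real and imaginary parts. Hence $w_P$ is a series of products $\prod_iv_i(x_i)$ whose coefficients have bounded absolute sum.

Let $\vartheta$ be either $u_{\mathcal U}$ or $\vartheta_{\mathcal U}$. The product of $\vartheta$ and an exponential of frequency $\xi$ has $s$-norm $O\{(\bar h^{-1}+|\xi|)^s\}$. Therefore, for every set $\mathcal V$ of vertices,
$$
\Big[\vartheta(y)\prod_{i\in\mathcal V}\zeta\Big(\frac{y-x_i}h\Big)\Big]_s\lesssim h^{-s}. \tag{13}
$$

Now let $1_{\mathcal V}$ be a side function of finite rank $r$. By minimality of the tree, $h_{ii'}\ge h_r$ whenever $i\in\mathcal V$ and $i'\notin\mathcal V$. Wherever $w_P\ne0$, the function
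$$
\Psi(\mathbf x,y)=\vartheta(y)\Big(1-\prod_{i\in\mathcal V}\Big\{1-\zeta\Big(\frac{y-x_i}{h_r}\Big)\Big\}\Big)
$$
thus takes the value $\vartheta(x_i)1_{\mathcal V}(i)$ at $y=x_i$. We call it an *extension* of the side function. By (13), $[\Psi]_s\lesssim h_r^{-s}$. For infinite rank the same bound holds with $\Psi=\vartheta$.

*Step 3: an identity for $\Xi$.* For a set $\mathcal A$ of fewer than $J$ arms, define
$$
\xi_l(\mathcal A)=\frac{(-1)^r}{J\binom{J-1}{r}},\qquad r=|\mathcal A\setminus\{l\}| .
$$
Then $\xi_l(\emptyset)=1/J$, and $\xi_l(\mathcal A)$ does not depend on whether $l\in\mathcal A$. If $|\mathcal A|=q\ge1$, then $\sum_l\xi_l(\mathcal A)=0$, because $(J-q)\binom{J-1}{q-1}=q\binom{J-1}q$.

Let $j<J$ and let $\kappa$ satisfy (12). Write $l_S=\{l_i:i\in S\}$. For each $i$,
$$
u_{\mathcal U}(x_i)\sum_{|S|\le j}(-1)^{|S|}\kappa(i,S)\,\xi_{l_i}(l_S)\prod_{i'\in S}\vartheta_{\mathcal U}(x_{i'})=0 .
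$$
Indeed, for $i\notin S$ the terms of $S$ and $S\cup\{i\}$ cancel if $|S|<j$, since $u_{\mathcal U}\vartheta_{\mathcal U}=u_{\mathcal U}$. If $|S|=j$, the term of $S$ vanishes by (12). Isolating $S=\emptyset$ gives
$$
\Xi(z)=\sum_i\ \sum_{1\le|S|\le j}(-1)^{|S|+1}\kappa(i,S)\,\sigma_i\,\xi_{l_i}(l_S)\,u_{\mathcal U}(x_i)\prod_{i'\in S}\vartheta_{\mathcal U}(x_{i'}). \tag{14}
$$

Multiply (14) by $w_P$. Write the sum over $S$ as a sum over ordered distinct indices $i_1,\dots,i_q$, and split it according to their arms $p_1,\dots,p_q$. Insert the products of Lemma 9 and replace each side function by its extension. Finally, expand $w_P$ and the extensions as in Step 2, and average over permutations of the points.

Since $\Xi$ is symmetric, the left side becomes $\Xi$ times the symmetrization of $w_P$. The right side becomes a series of the functions in Lemma 8, with $\xi=\xi(\{p_1,\dots,p_q\})$. Extended by zero to configurations of other sizes, it has cost
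$$
\tilde O\Big(\max\ [\Psi_0]_a\prod_{r=1}^q[\Psi_r]_b\Big), \tag{15}
$$
where the maximum is over the products that occur and $\Psi_r$ is the extension of $f_r$. It remains to choose $j$ so that (15) is $\tilde O(n^{\rho^++\epsilon/2})$.

*Step 4: the case $\rho^+=\rho$.* Here $e\in\mathcal E$ and $(1-|e|)/2>\rho$. By (4), some $j$ satisfies $\Phi_j(e)\le d\rho$. Then $a+jb\le d/2$, so $j<J$. We use this $j$.

For $q=j\ge2$, the finite ranks are distinct and at least $j$. Since $a\ge b$, the product in (15) is at most a constant times
$$
h_j^{-a}\prod_{r=j+1}^{2j}h_r^{-b}\le n^{\{\Phi_j(e)+\epsilon(a+jb)\}/d}\le n^{\rho+\epsilon/2}.
$$
For $q=j=1$ the product is $O(h_1^{-a-b})$, which obeys the same bound. For $q<j$ it is $O(h_j^{-a-(j-1)b})$. This also obeys the bound, because $(j-1)e_j\le|e|\le1$ implies $\{a+(j-1)b\}(1+e_j)\le\Phi_j(e)$.

*Step 5: the case $\rho^+=\rho_Q<\rho$.* Take $j=1$ and $\kappa(i_0,\{i_1\})=\sum_i1_{\{i\}}(i_0)1_{\{i\}}(i_1)$. We claim that $1_{\{i\}}$ has an extension with
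$$
[\Psi]_s\lesssim\bar h^{-s}n^{(s\wedge1)|e|/d}.
$$
For $s\le1$, take $\vartheta(y)\zeta((y-x_i)/h_1)$ and use (13). For $s>1$, take a cardinal polynomial as in [1]:
$$
\Psi(\mathbf x,y)=\vartheta(y)\prod_{i'\ne i}\frac{\langle y-x_{i'},\,x_i-x_{i'}\rangle}{|x_i-x_{i'}|^2}.
$$
Wherever $w_P\neq0$, we may replace $(x_i-x_{i'})/|x_i-x_{i'}|^2$ by $h_{ii'}^{-1}$ times a fixed smooth, compactly supported function of $(x_i-x_{i'})/h_{ii'}$. Measuring $y$ and $x_{i'}$ from the centre of the window, Step 2 then gives
$$
[\Psi]_s\lesssim\bar h^{-s}\prod_{i'\ne i}\frac{\bar h}{h_{ii'}}\le\bar h^{-s}\prod_{r<k}\frac{\bar h}{h_r}\le\bar h^{-s}n^{|e|/d}.
$$
The middle inequality holds because a minimum spanning tree also minimizes the product of the lengths. This proves the claim.

Since $\rho_Q<1/2$, we have $a+b<d/2$ and $a+b+(\bar a+\bar b)(1-2\rho_Q)=d\rho_Q$. With these extensions, (15) is $\tilde O(n^{\rho_Q+\epsilon/2})$.

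In both cases, summing over good patterns and over $k$ shows that the right side of (9) has cost $\tilde O(\theta n^{\rho^++\epsilon/2})=o(1)$. ∎

### A.5. Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* Put $t=d\rho$, and let $m$ now denote the number of $j\ge1$ with $a+jb<t$. We will see that it agrees with the $m$ of the theorem.

If $a+b\ge d/2$, the choice $e=0$ gives $\rho=1/2$ and $m=0$. Otherwise a small positive $e_1$ shows that $t>a+b$, so $m\ge1$. Assume this from now on, and let $\hat e$ be a maximizer in (4). Then $|\hat e|\le1-2\rho<1$ and $\Phi_j(\hat e)\ge t$ for all $j$.

First, $(m-1)b\le a$. This is clear for $m\le2$. If it failed for some $m\ge3$, the constraints for $j=1$ and $j=2$ would give
$$
\hat e_1>\frac{(m-1)b}{a+b}>\frac{m-1}m\ge\frac23,\qquad \hat e_2+\hat e_3+\hat e_4>\frac{(m-2)b}a>\frac{m-2}{m-1}\ge\frac12,
$$
contradicting $|\hat e|<1$.

By induction, it follows that $0<\lambda_i\le1/a$ for $i\le m$. In $\sum_{j\le m}\lambda_j\Phi_j(e)$, the coefficient of $e_i$ equals one for $i\le m$ and is at most $(m-1)b/a\le1$ for $i>m$. Hence
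$$
\Sigma:=\sum_{j\le m}\lambda_j(t-a-jb)\le|\hat e|\le1-2\rho .
$$

Let $e^*$ be supported on $\{1,\dots,m\}$ and solve the triangular system $\Phi_j(e^*)=t$, $j\le m$. Then $|e^*|=\Sigma$ and $e^*_m>0$. To see that $e^*$ is strictly decreasing on its support, let $2\le j<m$ and suppose that $e_i^*\ge0$ for $i>j$. Then $ae^*_{j+1}\le t-a-(j+1)b\le(m-j)b<a$. Subtracting consecutive equations gives
$$
a(e_j^*-e_{j+1}^*)=b\,(1-e^*_{j+1}+e^*_{2j+1}+e^*_{2j+2})>0 .
$$
Finally $e_1^*\le\hat e_1<1$, so for $m\ge2$ we have $ae_2^*\le(a+b)e_1^*-b<ae_1^*$.

If $\Sigma<1-2\rho$, adding a small constant to $e_1^*,\dots,e^*_{m+1}$ would give a value larger than $\rho$ in (4). Therefore
$$
\sum_{j\le m}\lambda_j(d\rho-a-jb)=1-2\rho . \tag{16}
$$
This says that $\rho=r_m$, and it shows that $e^*$ is a maximizer. By the definition of $m$, $dr_m\le a+(m+1)b$. For $k<m$, dropping positive terms from (16) gives $r_k>\rho$, and so $dr_k>a+(k+1)b$. This proves the first part.

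If $\alpha,\beta\le1$, then $\underline\rho=\rho$ and $\rho\le\min(r_0,r_1)=\rho_Q$. Theorems 4 and 5 now give the rate. ∎

*Proof of Corollary 3.* By Theorem 2, $\rho<\min(r_0,r_1)$ exactly when $m\ge2$. This is equivalent to $dr_1>a+2b$, which rearranges to the stated condition.

For the limit, monotonicity of $\hat e$ gives $(a+jb)(1+\hat e_j)\ge\Phi_j(\hat e)\ge t$. Thus $\hat e_j\ge(m-j)b/t$ for $j\le m$, and summing gives $m(m-1)b\le d$. As $b\to0$, it follows that $mb\to0$, $t\to a$, and $\lambda_j\to1/a$ uniformly in $j\le m$.

The sum $\sum_{j\le m}(t-a-jb)$ lies between $m(m-1)b/2$ and $m(m+1)b/2$. Equation (16) therefore yields $m^2b\to2a(1-2a/d)$, and $t-a\sim mb$ gives the expansion of $\rho$. By (4), $(t-a)/b$ is continuous in $b>0$. It tends to infinity as $b\to0$, so $m=\lceil(t-a)/b\rceil-1$ takes every large integer value. ∎

*Proof of Corollary 6.* Take $e=(1-2\rho_Q,0,0,\dots)$. Then $\underline\Phi_1(e)\ge d\rho_Q$, and $\underline\Phi_j(e)\ge a+2b\ge d\rho_Q$ for $j\ge2$. Hence $\underline\rho\ge\rho_Q\ge\rho^+$, and Theorems 4 and 5 apply. The two sufficient conditions follow from $d\rho_Q\le\min(d/2,\ a+b+2)$. ∎
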